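\documentclass[10pt]{article}
\usepackage[top=0.9in,bottom=1.1in,left=1.05in,right=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Loss}{\operatorname{Loss}}
\newcommand{\ud}{\,\mathrm{d}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{assump}[theo]{Assumption}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}

\begin{document}

\title{The Minimax Loss of Model-Free Portfolio Strategies\\
in a Slowly Varying Stochastic Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
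\maketitle

\begin{abstract}
We consider an investor who continuously observes prices and the current returns and volatilities. She knows that the Sharpe ratio is bounded and varies on a long time scale $1/\delta$, but she has no model for its dynamics. Merton's strategy with the current parameters loses $\cO(\delta)$ of expected utility against an investor who knows the model. We determine the smallest worst-case loss that a model-free strategy can achieve. The horizon is fixed, the initial Sharpe ratio is nonzero, the environment need not be Markovian, and relative risk tolerance is uniformly smooth and bounded away from zero and infinity. If the iterated It\^o coefficients of the Sharpe ratio are slow to depth $k$, the minimax loss has exact order $\delta^{\min(k,2)}$ when relative risk aversion is not constant and $\delta^{\min(k,3)}$ for power utility. It is zero for logarithmic utility. At sufficient depth we also find the constants in front of $\delta^2$ and $\delta^3$. The strategies that attain these bounds are explicit and use only observed quadratic covariations.
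\end{abstract}

\section{Introduction}\label{sec_intro}

When investment opportunities are constant, the optimal portfolio is given by Merton's formula \cite{Me71}. When they move, a hedging demand has to be added \cite{Me73}, and its computation starts from a model of their future motion; see \cite{KO96,CV05} for solvable cases. Fouque, Sircar and Zariphopoulou \cite{FSZ17} treated general utilities by formal perturbation, with return and volatility driven by a slow factor
\begin{equation}\label{eq_Z}
\ud Z_t=\delta c(Z_t)\ud t+\sqrt\delta\, g(Z_t)\ud W^Z_t ,
\end{equation}
whose noise has correlation $\rho$ with that of the stock. Their leading term is the strategy $\pi^{(0)}$ that inserts the current coefficients into Merton's formula. Fouque and Hu \cite{FH17} proved, under integrability conditions, that no family $\widetilde\pi^0+\delta^\alpha\widetilde\pi^1$ improves on $\pi^{(0)}$ at order $\sqrt\delta$, and they later treated fractional factors \cite{FH19}. For bounded coefficients, Fouque, Hu and Sircar \cite{FHS22} showed that $\pi^{(0)}$ loses only $\cO(\delta)$ against the best admissible Markovian strategy.

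Much of the appeal of $\pi^{(0)}$ is that it does not involve $c$, $g$ or $\rho$. This matters because a slow factor barely moves during the investment period, so that its equation is hard to infer. One may therefore suspect that a loss of order $\delta$ is the price of having no model. We show that in smooth environments the price is much smaller, and we compute it.

The market has zero interest rate and $d$ stocks,
\[
\ud S^i_t/S^i_t=\mu^i_t\ud t+(\sigma_t\ud W_t)^i,\qquad \lambda_t=\sigma_t^{-1}\mu_t,\qquad \ell_t=|\lambda_t|^2 .
\]
If $\pi_t$ is the vector of amounts held in the stocks, we describe the strategy by its exposure $\theta_t=\sigma_t^{\top}\pi_t$. The wealth follows
\begin{equation}\label{eq_X}
\ud X^\theta_t=\theta_t\cdot(\lambda_t\ud t+\ud W_t),\qquad X^\theta_0=x_0>0,
\end{equation}
and $\theta$ is admissible if it is progressively measurable, square integrable in time, and $X^\theta\ge0$. Its loss is
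\begin{equation}\label{eq_loss}
\Loss(\theta)=\sup_{\theta'\text{ admissible}}\EE\,U(X^{\theta'}_T)-\EE\,U(X^\theta_T).
\end{equation}
The benchmark in \eqref{eq_loss} thus knows the model and sees all the underlying noise.

We call a \emph{rule} a prescription that turns the observed past into an exposure and is the same in every environment. We measure slowness by a \emph{depth} $k$. At depth one, $\lambda$ is a bounded It\^o process with drift $\cO(\delta)$ and volatility $\cO(\sqrt\delta)$. At depth two, this volatility divided by $\sqrt\delta$ is slow in the same sense, and so on. The class $\cE_k$ of such environments, with initial Sharpe ratio $\lambda_0$ and a common constant $K$ in the bounds, is defined in Section~\ref{sec_env}. No Markov property is required. The model \eqref{eq_Z} has every depth if $c$, $g$ and the Sharpe ratio $\lambda(z)$ are bounded with all their derivatives. We study the minimax loss
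\[
\Lambda_k(\delta)=\inf_{\text{rules }\theta}\ \sup_{\cE_k}\ \Loss(\theta).
\]

Let $M(t,x;\lambda)$ be Merton's value function and $R=-M_x/M_{xx}$ its risk tolerance. Put $s=T-t$ and $\beta_t=\ud\langle\ell,W\rangle_t/\mathrm{d}t\in\RR^d$, a quantity that can be read off the observed paths. With $R$ evaluated at $(t,X_t;\lambda_t)$, define the rules
\begin{align}
\theta^{(0)}&=R\lambda,\label{eq_theta0}\\
\theta^{(1)}&=R\lambda+\frac s2R(R_x-1)\,\beta
+\frac{s^2}4(\lambda\cdot\beta)\,R^2\,\partial_x\big[(R_x-1)^2+RR_{xx}\big]\,\lambda .\label{eq_theta1}
\end{align}
The first one is $\pi^{(0)}$. A third rule $\theta^{(2)}$, which also uses iterated covariations, is given in \eqref{eq_theta2}. None of them depends on $\delta$ or $K$. Our first result gives the rates.

\begin{theo}\label{thm_rate}
Let $U$ satisfy Assumption~\ref{assump_U}. Fix $T$, $x_0$, $\lambda_0\ne0$ and $k\ge1$, and let $K$ be large enough in terms of $k$ and $\lambda_0$. As $\delta\to0$:
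\begin{enumerate}[(i)]
\item if relative risk aversion is not constant, then $\Lambda_k(\delta)\asymp\delta^{\min(k,2)}$;
\item if $U$ is a power utility, then $\Lambda_k(\delta)\asymp\delta^{\min(k,3)}$;
\item if $U$ is logarithmic, then $\Lambda_k(\delta)=0$.
\end{enumerate}
The orders $\delta$, $\delta^2$ and $\delta^3$ are attained by $\theta^{(0)}$, $\theta^{(1)}$ and $\theta^{(2)}$ respectively.
\end{theo}

Case (iii) is classical. In the other two cases, additional smoothness eventually stops helping. The obstruction is the drift $a_t$ of the squared Sharpe ratio $\ell_t$, and its cost can be computed. Let $X^0$ be the optimal wealth for the constant Sharpe ratio $\lambda_0$, and set
\begin{equation}\label{eq_Gamma}
\Gamma=\frac{|\lambda_0|^2}{32}\,\EE\int_0^T(T-t)^4\big(M_xR^3R_{xx}^2\big)(t,X^0_t;\lambda_0)\ud t .
\end{equation}
For a power utility with relative risk tolerance $b\neq1$ we have $\Gamma=0$, and we set
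\begin{equation}\label{eq_Gammastar}
\Gamma_*=\frac{b(1-b)^2T^5}{160}\,x_0M_x(0,x_0;\lambda_0).
\end{equation}
We write $\nabla_Wa_t=\ud\langle a,W\rangle_t/\mathrm{d}t$.

\begin{theo}\label{thm_const}
Let $U$ satisfy Assumption~\ref{assump_U}. Fix $T$, $x_0$, $\lambda_0\neq0$, $k$ and $\kappa>0$, and let $K$ be large enough in terms of $k$, $\lambda_0$ and $\kappa$.
\begin{enumerate}[(i)]
\item If $k\ge3$, the minimax loss over the environments of $\cE_k$ with $|a_0|\le\kappa\delta$ is
\[
(\Gamma\kappa^2+o(1))\,\delta^2 .
\]
Moreover, $\Gamma>0$ if and only if relative risk aversion is not constant.
\item If $U$ is a power utility and $k\ge4$, the minimax loss over the environments of $\cE_k$ with $|\nabla_Wa_0|\le\kappa\delta^{3/2}$ is
\[
(\Gamma_*\kappa^2+o(1))\,\delta^3 .
\]
\end{enumerate}
The rule $\theta^{(2)}$ attains both values. Each lower bound already holds for two models of the form \eqref{eq_Z} that differ only in $c$, even if the investor observes $Z$ and is told that one of the two is correct.
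\end{theo}

\begin{rem}
The drift changes the remaining integrated squared Sharpe ratio by about $\frac12as^2$. The derivative of the risk tolerance in this quantity is $\frac12R^2R_{xx}$; see \cite[Section 3.1]{FH17}. The optimal exposure therefore depends on $a$ at order $\delta$, and an error of this size costs $\delta^2$. If $R$ is linear, the drift acts only through the hedging demand, which takes one more factor $\sqrt\delta$.
\end{rem}

In the one-factor model, \eqref{eq_theta1} is the corrected strategy derived formally in \cite[Section 3.2.2]{FSZ17}. To our knowledge, its loss has not been bounded uniformly over a non-Markovian class, and the minimax problem has not been considered in this literature. Our proofs borrow several ideas. The contrast between measurable covariances and elusive means goes back to \cite{Me80}. The heat equation for Merton's problem is taken from \cite{KZ17}. Equations for random fields of inverse marginal utility appear in \cite{EM13}, and expansions in iterated covariations are used for option prices in \cite{BG12}. Duality gaps are used to assess approximate strategies in \cite{HKW06,LMZ18}, and the change of measure by the risk tolerance comes from \cite{KS06}. The lower bounds follow Le Cam's two-point method \cite[Chapter 2]{Ts09}.

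\medskip
\noindent{\bf Organization of the paper.} Section~\ref{sec_prelim} contains the assumptions and a duality identity. Section~\ref{sec_upper} approximates the optimal wealth and evaluates the three rules. Section~\ref{sec_lower} gives the lower bounds and the proofs of Theorems~\ref{thm_rate} and~\ref{thm_const}. Section~\ref{sec_example} treats sampled covariations and an example, and Section~\ref{sec_conclusion} concludes. Two computations are placed in the appendices.

\section{Preliminaries and Assumptions}\label{sec_prelim}

\subsection{The Utility and the Merton Problem with Constant Coefficients}

\begin{assump}\label{assump_U}
The utility $U$ is in $C^\infty(0,\infty)$, with $U'>0>U''$. Its risk tolerance $R(x)=-U'(x)/U''(x)$ satisfies $0<b_-\le R(x)/x\le b_+<\infty$, and $(x\partial_x)^j\big(R(x)/x\big)$ is bounded for every $j\ge1$.
\end{assump}

The Inada conditions follow. Relative risk aversion is constant when $R(x)=bx$. We then speak of a power utility if $b\ne1$ and of the logarithmic utility if $b=1$. The assumption also holds for every finite mixture $\sum_ic_ix^{\gamma_i}/\gamma_i$ with $c_i>0$ and $0\ne\gamma_i<1$.

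Let $I=(U')^{-1}$, $f_0(\eta)=I(e^{-\eta})$, $D=\partial_\eta$ and $\cL=\frac12(D^2-D)$. With $\xi$ standard normal, put
\[
f(\tau,\eta)=e^{\tau\cL}f_0(\eta)=\EE\,f_0\big(\eta+\sqrt\tau\,\xi-\tau/2\big).
\]
Assumption~\ref{assump_U} gives $b_-f_0\le Df_0\le b_+f_0$ and $|D^jf_0|\le C_jf_0$. Hence, for bounded $\tau\geq0$,
\begin{equation}\label{eq_fbounds}
b_-f\le Df\le b_+f,\qquad |D^jf|\le C_jf,\qquad C^{-1}f_0\le f\le Cf_0 .
\end{equation}
Up to a shift in $\eta$, $f$ is the function $H$ of \cite{KZ17} and \cite[Section 3.1]{FH17}. If $\tau=(T-t)|\lambda|^2$ and $x=f(\tau,\eta)$, then $M_x(t,x;\lambda)=e^{-\eta}$ and $R(t,x;\lambda)=Df$. Therefore $D=R\partial_x$ and
\begin{equation}\label{eq_dictionary}
\cL f=\tfrac12R(R_x-1),\qquad (D-1)\cL f=\tfrac12R\big[(R_x-1)^2+RR_{xx}\big].
\end{equation}
By \eqref{eq_fbounds}, $R/x$ is bounded together with all its derivatives in $(\tau,\log x)$.

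For the frozen Sharpe ratio $\lambda_0$, let $\eta^0_t=\eta^0_0+\lambda_0\cdot W_t+\frac12\ell_0t$, where $f(T\ell_0,\eta^0_0)=x_0$, and put
\[
X^0_t=f(s\ell_0,\eta^0_t),\qquad Y^0_t=e^{-\eta^0_t},\qquad R^0_t=Df(s\ell_0,\eta^0_t).
\]
These are the optimal wealth, and the values of $M_x$ and $R$ along it. By It\^o's formula,
\begin{equation}\label{eq_frozen}
\ud X^0_t=R^0_t\lambda_0\cdot(\lambda_0\ud t+\ud W_t),\qquad
\ud R^0_t=R^0_tR_x(t,X^0_t;\lambda_0)\,\lambda_0\cdot(\lambda_0\ud t+\ud W_t).
\end{equation}

\subsection{Slow Environments and Rules}\label{sec_env}

Fix integers $m>d\ge1$. An \emph{environment} consists of a filtered probability space satisfying the usual conditions with $\mathcal F_0$ trivial, an $m$-dimensional Brownian motion $B=(W,W^\perp)$ in this filtration, and continuous adapted processes $\lambda$ and $\sigma$, with $\sigma$ invertible. The filtration may be larger than that of $B$. For an It\^o process $\xi$ we write
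\[
\ud\xi=\partial_0\xi\ud t+\sum_{i=1}^m\partial_i\xi\ud B^i=\partial_0\xi\ud t+\nabla_W\xi\cdot\mathrm{d}W+\nabla_\perp\xi\cdot\mathrm{d}W^\perp .
\]
For a word $\alpha$ in the letters $0,\dots,m$, let $\partial_\alpha$ be the corresponding iterate. The \emph{weight} $|\alpha|$ counts $2$ for each letter $0$ and $1$ for each other letter. Throughout, $h=\sqrt\delta$.

\begin{defi}\label{def_depth}
An environment with initial Sharpe ratio $\lambda_0$ belongs to $\cE_k=\cE_k(\delta,K,\lambda_0)$ if, for every word $\alpha$ with $|\alpha|\le k-1$ (including the empty word), $\partial_\alpha\lambda$ is an It\^o process and
\[
|\partial_\alpha\lambda|\le Kh^{|\alpha|},\qquad
|\partial_i\partial_\alpha\lambda|\le Kh^{|\alpha|+1}\quad(1\le i\le m),\qquad
|\partial_0\partial_\alpha\lambda|\le Kh^{|\alpha|+2}.
\]
\end{defi}

In the model \eqref{eq_Z}, $\partial_0$ acts on functions of $Z$ as $\delta(\frac12g^2\partial_{zz}+c\partial_z)$, and each $\partial_i$ acts as a constant multiple of $hg\partial_z$. If $\lambda(z)$, $c$ and $g$ are bounded with all their derivatives, this model therefore lies in every $\cE_k$, with $K$ independent of $\delta$.

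Constants denoted by $C$ or implied by $\cO$ may depend on $U,T,x_0,K,k,d,m$, but not on $\delta$ or on the environment. Estimates are asserted for all $\delta$ below a threshold with the same dependence. We write $\xi_t=\cO_L(\varepsilon)$ if $\|\xi_t\|_{L^j}\le C_j\varepsilon$ for all $j<\infty$, uniformly in $t$. The symbol $o_P$ refers to convergence in probability.

A \emph{rule} is a measurable map that assigns an exposure to the time $t$ and to the paths of $(W,\lambda,\sigma,X)$ on $[0,t]$. Since $\mathrm{d}W=\sigma^{-1}(\mathrm{d}S/S-\mu\ud t)$, this is the information contained in the prices, the coefficients up to now, and the investor's own wealth. We require \eqref{eq_X} to have a unique solution on each interval $[0,t]$ and the resulting strategy to be admissible. In an environment where this fails, the loss is set to $+\infty$. In the infimum defining $\Lambda_k(\delta)$, the rule may depend on $\delta$, $k$ and $K$.

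Rules have access to covariation densities. Indeed, let $\xi,\xi'$ be observed It\^o processes with bounded coefficients. By the Borel--Cantelli lemma, the sums of products of their increments on dyadic grids converge almost surely, uniformly in time, to $\langle\xi,\xi'\rangle$. Backward difference quotients then give its density for almost every $t$, and for every $t>0$ if the density is continuous. This construction does not refer to the law of the processes. It can be repeated when the density is itself an It\^o process with bounded coefficients. In particular, rules may use
\begin{equation}\label{eq_pqr}
\beta=\nabla_W\ell,\qquad p=\lambda\cdot\beta,\qquad q=\ud\langle\ell\rangle/\mathrm{d}t,\qquad r=\lambda\cdot\nabla_Wp
\end{equation}
in $\cE_2$, and the covariation densities of these four processes with $W$ in $\cE_3$. The drift $a=\partial_0\ell$ is not obtained in this way.

\subsection{A Duality Identity}

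Let $\widetilde U(y)=\sup_x(U(x)-xy)$ and
\[
G(x,y)=\widetilde U(y)+xy-U(x)=\int_{I(y)}^x\big(y-U'(v)\big)\ud v\ \ge0 .
\]
Write $\bar x=I(y)$ and $x=\bar xe^w=\bar x(1+u)$. Inserting the bounds of Assumption~\ref{assump_U} into the integral gives
\begin{equation}\label{eq_Gbounds}
\Big|G(x,y)-\frac{y\,\bar x^2}{2R(\bar x)}\,w^2\Big|\le Cy\bar x\,|w|^3e^{C|w|},\qquad
G(x,y)\ge C^{-1}y\bar x\,\min(u^2,|u|).
\end{equation}
Let $Y>0$ solve $\mathrm{d}Y/Y=-\lambda\cdot\mathrm{d}W-\nu\cdot\mathrm{d}W^\perp$ with $\nu$ bounded. For every admissible $\theta$, the product $X^\theta Y$ is a nonnegative local martingale. Thus both summands in
\begin{equation}\label{eq_gap}
\cG(\theta)=\EE\,G(X^\theta_T,Y_T)+\big(x_0Y_0-\EE[X^\theta_TY_T]\big)
\end{equation}
are nonnegative, and the second vanishes if $\theta/X^\theta$ is bounded. Since $\cG(\theta)=\EE\,\widetilde U(Y_T)+x_0Y_0-\EE\,U(X^\theta_T)$ and $\widetilde U(Y_T)$ is integrable, the supremum in \eqref{eq_loss} is finite and
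\begin{equation}\label{eq_duality}
\Loss(\theta)=\cG(\theta)-\inf_{\theta'}\cG(\theta').
\end{equation}

\section{Approximation of the Optimal Wealth and Loss of the Rules}\label{sec_upper}

\subsection{Expansion in Iterated It\^o Coefficients}

We look for the optimal wealth in the form $F(t,\eta_t)$, where $e^{-\eta_t}$ is marginal utility. Let $F(t,\eta)$ be a smooth function of $(t,\eta)$ and of finitely many It\^o processes. Suppose that $F(t,\cdot)$ is an increasing diffeomorphism from $\RR$ onto $(0,\infty)$ and that $F(T,\cdot)=f_0$. The operators $\partial_0$, $\nabla_W$, $\nabla_\perp$ act on $F$ with $\eta$ fixed. Define the feedback
\begin{equation}\label{eq_thetaF}
\theta^F(t,x)=(\lambda DF+\nabla_WF)(t,\eta)\qquad\text{where }F(t,\eta)=x,
\end{equation}
and the process
\begin{equation}\label{eq_eta}
\ud\eta_t=\lambda\cdot\mathrm{d}W+\nu\cdot\mathrm{d}W^\perp+\tfrac12(\ell+|\nu|^2)\ud t,\qquad
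\nu=-\frac{\nabla_\perp F}{DF}(t,\eta_t),\qquad F(0,\eta_0)=x_0 .
\end{equation}
Then $Y=e^{-\eta}$ has the form required in \eqref{eq_gap}. Put $\bar X_t=F(t,\eta_t)$. The choice of $\nu$ cancels the $\mathrm{d}W^\perp$ term in It\^o's formula, and we obtain
\begin{equation}\label{eq_Xbar}
\ud\bar X_t=\theta^F(t,\bar X_t)\cdot(\lambda\ud t+\ud W)+\cN[F](t,\eta_t)\ud t,\qquad \bar X_T=I(Y_T),
\end{equation}
where
\begin{equation}\label{eq_N}
\cN[F]=\partial_0F+\ell\,\cL F+(D-1)\Big(\lambda\cdot\nabla_WF-\frac{|\nabla_\perp F|^2}{2DF}\Big).
\end{equation}
Thus $\cN[F]$ measures how far $\bar X$ is from being self-financing.

Let $\cC$ be the class of smooth functions $\varphi(t,\lambda,\eta)$ all of whose partial derivatives, including $\varphi$ itself, are $\cO(f_0(\eta))$ for $t\in[0,T]$ and bounded $\lambda$. A \emph{term of weight} $j$ is a finite sum of expressions $P_t\,\varphi(t,\lambda_t,\eta)$. Here $\varphi\in\cC$, and $P$ is a product of components of processes $\partial_\alpha\lambda$, with $\alpha$ nonempty, whose weights add up to $j$. When its factors are among those bounded in Definition~\ref{def_depth}, such a term and all its $\eta$-derivatives are $\cO(h^j)f_0$. From now on, $f$ stands for $f(s\ell_t,\eta)$.

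\begin{prop}\label{prop_expansion}
Under Assumption~\ref{assump_U}, there are terms $F_j$ of weight $j$, given by the same formulas in every environment, with $F_0=f$ and $F_j(T,\cdot)=0$ for $j\ge1$, such that $F=F_0+\dots+F_n$ satisfies
\[
\cN[F]=\cO(h^{n+1})f_0\qquad\text{in }\cE_{n+1}.
\]
If $R(x)=bx$, then $F_j/f$ does not depend on $\eta$. In the notation \eqref{eq_pqr},
\begin{align}
F_1&=\frac{s^2}2\,p\,(D-1)\cL f,\qquad\qquad F_2=\frac{s^2}2\,a\,\cL f+\widehat F_2,\label{eq_F12}\\
\widehat F_2&=\frac{s^3}6\,q\,\cL^2f+\frac{s^3}6\,r\,(D-1)^2\cL f+\frac{s^4}8\,p^2(D-1)^2\cL^2f
-\frac{s^3}2\,(q-|\beta|^2)(D-1)J(s\ell,\cdot),\label{eq_F2hat}
\end{align}
where $J(\tau,\cdot)=\int_0^1u^2\,e^{(1-u)\tau\cL}\big[\big((\cL f)^2/Df\big)(u\tau,\cdot)\big]\ud u$.
\end{prop}

The proof is in Appendix~\ref{app_expansion}. For this $F$ and small $\delta$, the ratios $F/f_0$ and $DF/f_0$ lie between positive constants, so $\eta\mapsto\log F(t,\eta)$ is bi-Lipschitz. The coefficient $\nu$ is $\cO(h)$ and Lipschitz in $\eta$, so \eqref{eq_eta} has a unique solution. Furthermore,
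\begin{equation}\label{eq_thetaclose}
\theta^F(t,x)/x=\lambda_tR(t,x;\lambda_t)/x+\cO(h),
\end{equation}
and this estimate may be differentiated any number of times in $\log x$.

\subsection{Loss of Nearby Strategies}

\begin{prop}\label{prop_loss}
Under Assumption~\ref{assump_U}, consider an environment in $\cE_{n+1}$. Let $\bar X$, $Y$ and $\cG$ be associated with $F=F_0+\dots+F_n$.
\begin{enumerate}[(i)]
\item Every admissible $\theta$ satisfies $\cG(\theta)-C\delta^{n+1}\le\Loss(\theta)\le\cG(\theta)$.
\item Let $\theta$ have wealth $X$ and satisfy $|\theta_t|\le CX_t$. Write $\theta_t=\theta^F(t,X_t)+X_te_t$ and $w=\log(X/\bar X)$. Then
\[
\Loss(\theta)\le C\Big(\delta^{n+1}+\int_0^T\|e_t\|_{L^4}^2\ud t\Big).
\]
If $e=\cO_L(h)$, then $\log(X/X^0)=\cO_L(h)$.
\item Suppose in addition that $h^n\le\varepsilon\le h$ and $e_t=\varepsilon\chi_t/X^0_t+\cO_L(h\varepsilon)$, where $\chi$ is progressively measurable and $|\chi_t|\le CX^0_t$. Then
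\[
w_T=\varepsilon\,\Delta[\chi]/X^0_T+\cO_L(h\varepsilon),\qquad \Loss(\theta)=\varepsilon^2Q[\chi]+\cO(h\varepsilon^2),
\]
where, with $R_x=R_x(t,X^0_t;\lambda_0)$,
\begin{equation}\label{eq_DeltaQ}
\Delta[\chi]=R^0_T\int_0^T\frac{\chi_t}{R^0_t}\cdot\big(\mathrm{d}W_t+(1-R_x)\lambda_0\ud t\big),\qquad
Q[\chi]=\EE\frac{Y^0_T\Delta[\chi]^2}{2R^0_T}=\EE\int_0^T\frac{Y^0_t|\chi_t|^2}{2R^0_t}\ud t .
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
Take $\theta$ as in (ii), and put $\vartheta=\theta/X$ and $\bar\vartheta=\theta^F(t,\bar X)/\bar X$. Both are bounded. By \eqref{eq_X} and \eqref{eq_Xbar}, $w_0=0$ and
\begin{equation}\label{eq_w}
\ud w=(\vartheta-\bar\vartheta)\cdot\Big(\mathrm{d}W+\big(\lambda-\tfrac12(\vartheta+\bar\vartheta)\big)\ud t\Big)+\cO(h^{n+1})\ud t .
\end{equation}
By \eqref{eq_thetaclose}, $|\vartheta-\bar\vartheta|\le C|w|+|e|$. The Burkholder--Davis--Gundy, Minkowski and Gronwall inequalities give, for $j\ge2$,
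\begin{equation}\label{eq_wbound}
\sup_t\|w_t\|^2_{L^j}\le C_j\Big(\delta^{n+1}+\int_0^T\|e_t\|^2_{L^j}\ud t\Big).
\end{equation}
The processes $\log X$, $\log\bar X$ and $\log Y$ have bounded coefficients and initial values, so their exponential moments of every order are bounded. By \eqref{eq_Gbounds} and the Cauchy--Schwarz inequality, $\cG(\theta)=\EE\,G(X_T,Y_T)\le C\|w_T\|_{L^4}^2$. The choice $e=0$ shows that $\inf\cG\le C\delta^{n+1}$. Now \eqref{eq_duality} gives (i) and the bound in (ii).

We have $\lambda-\lambda_0=\cO_L(h)$, $\nu=\cO(h)$ and $\eta_0-\eta_0^0=\cO(h)$. Hence $\eta-\eta^0=\cO_L(h)$, and
\begin{equation}\label{eq_closefrozen}
\log(Y/Y^0)=\cO_L(h),\qquad\log(\bar X/X^0)=\cO_L(h).
\end{equation}
Together with \eqref{eq_wbound}, this completes (ii). Part (iii) is proved in Appendix~\ref{app_linear}.
\end{proof}

\subsection{The Three Rules}

Deleting the drift from the second order expansion leaves the field $\widehat F=f+F_1+\widehat F_2$. It is a fixed smooth function of $(t,\eta)$ and of $\ell,\beta,p,q,r$. By the chain rule and Section~\ref{sec_env}, both $\widehat F$ and $\nabla_W\widehat F$ are observable in $\cE_3$. We can therefore define a rule by
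\begin{equation}\label{eq_theta2}
\theta^{(2)}_t=(\lambda D\widehat F+\nabla_W\widehat F)(t,\eta)\qquad\text{where }\widehat F(t,\eta)=X_t .
\end{equation}
To define it on all paths, we use $\theta^{(0)}$ whenever a required covariation density is undefined or the inequality $D\widehat F\ge\frac12Df$ fails for some $\eta$. For small $\delta$, this exception concerns a null set of times in $\cE_3$. In $\theta^{(1)}$, an undefined $\beta$ is replaced by zero. In the classes where we use them, all three rules have $\theta/x$ bounded and Lipschitz in $\log x$. They therefore generate unique positive wealth processes.

\begin{prop}\label{prop_rules}
Under Assumption~\ref{assump_U}, the following estimates hold.
\begin{enumerate}[(i)]
\item In $\cE_1$, both $\Loss(\theta^{(0)})$ and $\Loss(\theta^{(1)})$ are $\cO(\delta)$.
\item In $\cE_2$, $\Loss(\theta^{(1)})=\cO(\delta^2)$ and $\Loss(\theta^{(0)})=Q[\chi^{(1)}]+\cO(\delta^{3/2})$. Here $\chi^{(1)}$ is the difference $\theta^{(1)}-\theta^{(0)}$ evaluated at $(X^0_t,\lambda_0,\beta_0)$.
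\item In $\cE_3$, $\Loss(\theta^{(2)})=\Gamma a_0^2+\cO(\delta^{5/2})$. For power utility, $\Loss(\theta^{(2)})=\cO(\delta^3)$.
\item In $\cE_4$ and for power utility, $\Loss(\theta^{(2)})=\Gamma_*|\nabla_Wa_0|^2+\cO(\delta^{7/2})$.
\end{enumerate}
\end{prop}

\begin{proof}
We first compare two feedbacks. Let $F$ and $\widetilde F$ each be $f$ plus terms of positive weight smaller than the depth. Suppose that $\Phi=F-\widetilde F$ has weight $j\ge1$. The solutions of $F(t,\eta)=x$ and $\widetilde F(t,\eta)=x$ differ by $-\Phi/Df+\cO(h^{j+1})$. Moreover, $\nabla_W\Phi=\cO(h^{j+1})f_0$ and $D\nabla_W\widetilde F=\cO(h)f_0$. Taylor's formula in \eqref{eq_thetaF} therefore gives
\begin{equation}\label{eq_perturb}
\theta^F-\theta^{\widetilde F}=\lambda\Big(D\Phi-\Phi\,\frac{D^2f}{Df}\Big)+\cO(h^{j+1})x
=\lambda R^2\,\partial_x\Big(\frac\Phi R\Big)+\cO(h^{j+1})x,
\end{equation}
where $\Phi$ is read as a function of $x=f$.

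(i) By \eqref{eq_dictionary}, $\theta^{F_0}=R\lambda+\frac s2R(R_x-1)\beta$. Both rules differ from this by $\cO(h)x$. Apply Proposition~\ref{prop_loss}(ii) with $n=0$.

(ii) Take $n=1$. With $\Phi=F_1$, \eqref{eq_perturb} and \eqref{eq_dictionary} give $\theta^{F}=\theta^{(1)}+\cO(\delta)x$, which proves the first claim. For $\theta^{(0)}$ we have $e=\cO(h)$, hence $\log(X/X^0)=\cO_L(h)$. Also $\beta-\beta_0=\cO_L(h^2)$ in $\cE_2$. Proposition~\ref{prop_loss}(iii) thus applies with $\varepsilon=h$ and $\chi=-\chi^{(1)}/h$.

(iii) Take $n=2$ and $\Phi=\frac12s^2a\,\cL f$. By \eqref{eq_perturb},
\[
\theta^{(2)}-\theta^F=-\tfrac14s^2a\,R^2R_{xx}\,\lambda+\cO(h^3)x .
\]
In $\cE_3$, $a$ is an It\^o process with coefficients $\cO(h^3)$, so $a-a_0=\cO_L(h^3)$. As in (ii), Proposition~\ref{prop_loss}(iii) applies, now with
\begin{equation}\label{eq_chi2}
\varepsilon=\delta,\qquad \chi_t=-\tfrac14s^2\,\frac{a_0}{\varepsilon}\,(R^2R_{xx})(t,X^0_t;\lambda_0)\,\lambda_0 .
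\end{equation}
By \eqref{eq_Gamma}, $\varepsilon^2Q[\chi]=\Gamma a_0^2$. For power utility, $R_{xx}=0$ and $e=\cO(h^3)$, so Proposition~\ref{prop_loss}(ii) gives the bound $\cO(\delta^3)$.

(iv) Take $n=3$. Both $F$ and $\widehat F$ are multiples of $e^{b\eta}$, so $\theta^F-\theta^{(2)}=x\,\nabla_W\log(F/\widehat F)$, where
\[
\frac F{\widehat F}=1+\Big(\frac{s^2}4\,b(b-1)\,a+\frac{F_3}f\Big)\frac f{\widehat F}.
\]
We have $f/\widehat F=1+\cO(h)$, $\nabla_W(f/\widehat F)=\cO(h^2)$ and $\nabla_W(F_3/f)=\cO(h^4)$. It follows that $e=-\frac14s^2b(b-1)\nabla_Wa+\cO(h^4)$. In $\cE_4$, $\nabla_Wa-\nabla_Wa_0=\cO_L(h^4)$. Proposition~\ref{prop_loss}(iii) applies with
\begin{equation}\label{eq_chi3}
\varepsilon=\delta^{3/2},\qquad\chi_t=-\tfrac14s^2\,b(b-1)\,X^0_t\,\frac{\nabla_Wa_0}{\varepsilon}.
\end{equation}
Since $R^0=bX^0$ and $\EE[X^0_tY^0_t]=x_0Y^0_0$, we get $\varepsilon^2Q[\chi]=\Gamma_*|\nabla_Wa_0|^2$.
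\end{proof}

\begin{rem}
Suppose that $U$ is not logarithmic and $\lambda_0\neq0$. Then $Q[\chi^{(1)}]$ is a positive definite quadratic form in $\beta_0$. Indeed, $(\theta^{(1)}-\theta^{(0)})/s\to\frac12R(x)(R'(x)-1)\beta_0$ as $s\to0$ with frozen coefficients, $R'\not\equiv1$, and $X^0_t$ has full support. In a smooth bounded one-factor model with $\rho g\lambda\lambda'\ne0$ at $Z_0$, the loss of $\pi^{(0)}$ thus has exact order $\delta$, and $\theta^{(1)}$ recovers all but a fraction $\cO(\delta)$ of it.
\end{rem}

\section{Asymptotic Minimax Optimality}\label{sec_lower}

There are two obstructions. At every depth, the drift of the Sharpe ratio cannot be detected. At small depth, its covariations can also change without warning.

\subsection{Undetectable Drifts}

Two families of environments, indexed by $\delta$ and marked $+$ and $-$, are called \emph{twins} if they share the filtered space and the processes $(W,\lambda,\sigma)$, and if their probabilities $\PP^\pm$ are equivalent with $\|\PP^+-\PP^-\|_{\rm TV}\to0$. A rule generates the same strategy in both.

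\begin{prop}\label{prop_twins}
Under Assumption~\ref{assump_U}, let $\theta=\theta^\delta$ be any admissible strategies. For twins in $\cE_3$,
\[
\tfrac12\big(\Loss^+(\theta)+\Loss^-(\theta)\big)\ge\tfrac14\Gamma\,(a^+_0-a^-_0)^2-o(\delta^2).
\]
For twins in $\cE_4$ and power utility,
\[
\tfrac12\big(\Loss^+(\theta)+\Loss^-(\theta)\big)\ge\tfrac14\Gamma_*\,|\nabla_Wa^+_0-\nabla_Wa^-_0|^2-o(\delta^3).
\]
\end{prop}

\begin{proof}
In the first case take $n=2$, with $\varepsilon$ and $\chi^\pm$ from \eqref{eq_chi2}. In the second take $n=3$ and use \eqref{eq_chi3}. Let $\bar X^\pm$ and $Y^\pm$ be the processes of Proposition~\ref{prop_loss}. The wealth $\widehat X$ of the rule $\theta^{(2)}$ is the same in both environments, and the proof of Proposition~\ref{prop_rules} shows that
\[
\log(\widehat X_T/\bar X^\pm_T)=\varepsilon\,\Delta[\chi^\pm]/X^0_T+o_P(\varepsilon).
\]
Here $o_P$ has the same meaning under $\PP^+$ and $\PP^-$, because their distance tends to zero. Subtracting and using \eqref{eq_closefrozen}, we get
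\begin{equation}\label{eq_separation}
I(Y^-_T)-I(Y^+_T)=\varepsilon\,\Delta[\chi^+-\chi^-]+o_P(\varepsilon),\qquad Y^\pm_T=Y^0_T+o_P(1).
\end{equation}
For every $x\ge0$, the definition of $\widetilde U$ gives
\[
G(x,y^+)+G(x,y^-)\ge\widetilde U(y^+)+\widetilde U(y^-)-2\widetilde U\Big(\frac{y^++y^-}2\Big).
\]
Recall that $\widetilde U''(y)=-I'(y)=R(I(y))/y$. As $y^\pm\to y$, the right-hand side is equivalent to $y\,(I(y^+)-I(y^-))^2/(4R(I(y)))$, locally uniformly in $y$. Hence the variables $G^\pm=\varepsilon^{-2}G(X^\theta_T,Y^\pm_T)$ satisfy
\[
G^++G^-\ge\Xi+o_P(1),\qquad \Xi=\frac{Y^0_T\,\Delta[\chi^+-\chi^-]^2}{4R^0_T},
\]
with a remainder that does not depend on $\theta$. For every fixed $A>0$,
\[
\EE^+G^++\EE^-G^-\ge\EE^+[G^+\wedge A]+\EE^+[G^-\wedge A]-o(1)\ge\EE^+[\Xi\wedge A]-o(1).
\]
The variables $\Xi$ are bounded in $L^2$, and $\EE^+\Xi=\frac12Q[\chi^+-\chi^-]$. We let $\delta\to0$ and then $A\to\infty$. Since $\delta^{n+1}=o(\varepsilon^2)$, Proposition~\ref{prop_loss}(i) yields
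\[
\Loss^+(\theta)+\Loss^-(\theta)\ge\tfrac12\varepsilon^2Q[\chi^+-\chi^-]-o(\varepsilon^2).
\]
The process $\chi$ is linear in $a_0$, respectively in $\nabla_Wa_0$, so this is the claim.
\end{proof}

Twins occur in the model \eqref{eq_Z}. Let $W^Z=\rho W^1+\sqrt{1-\rho^2}\,B^{d+1}$ with $|\rho|<1$. Let $\lambda(z)$, $g$ and $c^\pm$ be bounded with all their derivatives, with $\inf g>0$. Construct the model with drift $c^+$ under $\PP^+$. By Girsanov's theorem, there is an equivalent measure $\PP^-$ under which
\begin{equation}\label{eq_girsanov}
B^{d+1}_t+h\int_0^t\frac{(c^+-c^-)(Z_u)}{g(Z_u)\sqrt{1-\rho^2}}\ud u
\end{equation}
and the other components of $B$ form a Brownian motion. Under $\PP^-$, the same processes $S$ and $Z$ follow the model with drift $c^-$. The relative entropy is $\cO(\delta)$, so the two models are twins by Pinsker's inequality. Here $a_0^+-a_0^-=\delta\,(c^+-c^-)(Z_0)\,\ell'(Z_0)$, with $\ell(z)=|\lambda(z)|^2$. In particular, the first bound does not need any correlation.

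\begin{rem}
Proposition~\ref{prop_twins} applies near every environment of $\cE_3$ in which $|\nabla_\perp\ell_0|$ has order $h$. Giving $W^\perp$ a constant drift $hv$ replaces $\partial_0$ by $\partial_0+h\,v\cdot\nabla_\perp$. This produces a twin of the same depth, with a larger $K$, and it changes $a_0$ by $h\,v\cdot\nabla_\perp\ell_0$.

In the one-factor case, the bounds also survive if the investor is first shown an independent record of the true model of length $o(1/\delta)$, and the loss is averaged over that record. By \eqref{eq_girsanov}, the two laws of the record have relative entropy $o(1)$, so the proof applies on the product space.
\end{rem}

\subsection{Unannounced Changes of Covariation}

\begin{prop}\label{prop_switch}
Let Assumption~\ref{assump_U} hold, let $\lambda_0\ne0$, and let $K$ be large enough in terms of $\lambda_0$. Suppose either that $k=1$ and $U$ is not logarithmic, or that $k=2$ and $U$ is a power utility. Then $\liminf_{\delta\to0}\delta^{-k}\Lambda_k(\delta)>0$.
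\end{prop}

\begin{proof}
\emph{Step 1: two environments.} Let $t_1=T/2$. Choose a smooth compactly supported $\psi$ with $|\psi|\le\frac12$ and $\psi(z)=z^k$ near $0$. Let $\zeta$ be the indicator of $\{\eta^0_{t_1}\in\mathcal J\}$, for a bounded open interval $\mathcal J$ chosen below. With $\sigma$ the identity, we compare the constant Sharpe ratio $\lambda_0$ with
\[
\lambda_t=\lambda_0\sqrt{1+\zeta\,\psi\big(h\,\lambda_0\cdot(W_t-W_{t\wedge t_1})\big)} .
\]
The two environments coincide on $[0,t_1]$. Both belong to $\cE_k$, because $\psi$ vanishes to order $k$ at $0$. On $[t_1,T]$ the second one has every depth, so we can form $F=F_0+\dots+F_k$ there.

Consider the right limits at $t_1$. For $k=1$, $p=h\zeta\ell_0^2$. For $k=2$, $\beta$, $p$ and $q$ vanish, $a=\delta\zeta\ell_0^2$ and $r=2\delta\zeta\ell_0^3$. By \eqref{eq_F12} and \eqref{eq_F2hat}, $F(t_1,\cdot)=f+h^k\zeta\Psi$, where, with $s=T/2$,
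\[
\Psi=\tfrac12s^2\ell_0^2(D-1)\cL f\quad(k=1),\qquad
\Psi=\tfrac12s^2\ell_0^2\,\cL f+\tfrac13s^3\ell_0^3(D-1)^2\cL f\quad(k=2).
\]
For $k=2$, $\Psi$ is a nonzero multiple of $f$. For $k=1$, $\Psi\equiv0$ would force $f=c_0+(c_1+c_2\eta)e^\eta$, and then $f=c_1e^\eta$ by \eqref{eq_fbounds}. Gaussian convolution is injective on functions of exponential growth, so $U$ would be logarithmic. In both cases we can therefore choose $\mathcal J$ so that $\Psi$ does not vanish on it.

\emph{Step 2: a nearly optimal strategy in the second environment.} On $[0,t_1]$, let $\eta_t=\eta^0_t+h^kc_\delta$. We choose the constant $c_\delta$ so that the claim $F(t_1,\eta_{t_1})$ has Black--Scholes price $x_0$. This price is continuous in $\eta_0$ and equals $f(T\ell_0,\eta_0)(1+\cO(h^k))$, so $c_\delta$ exists and is bounded. After $t_1$, continue $\eta$ by \eqref{eq_eta} and put $\bar X_t=F(t,\eta_t)$. Let $Y=e^{-\eta}$.

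Consider the strategy that replicates the claim up to $t_1$ and then follows $\theta^F$. Its wealth times $Y$ is a martingale, and the proof of Proposition~\ref{prop_loss} on $[t_1,T]$ bounds its gap \eqref{eq_gap} by $C\delta^{k+1}$. Thus $\cG(\theta)\le\Loss(\theta)+C\delta^{k+1}$ for every admissible $\theta$. Moreover,
\begin{equation}\label{eq_half}
\bar X_{t_1}-X^0_{t_1}=h^k\big(\zeta\Psi+c_\delta Df\big)(\eta^0_{t_1})+o_P(h^k).
\end{equation}

\emph{Step 3: a small loss determines the wealth at $t_1$.} Let $\theta$ be admissible, with wealth $X$. The difference $Y_{t_1}X_{t_1}-\EE[Y_TX_T|\mathcal F_{t_1}]$ is nonnegative and has mean at most $\cG(\theta)$. By \eqref{eq_Xbar}, the same difference for $\bar X$ is $\cO(h^{k+1})$ in $L^1$. The lower bound in \eqref{eq_Gbounds} and the Cauchy--Schwarz inequality give $\EE[Y_T|X_T-\bar X_T|]\le C(\cG(\theta)^{1/2}+\cG(\theta))$. Hence
\[
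\EE\big[Y_{t_1}|X_{t_1}-\bar X_{t_1}|\big]\le C\big(\cG(\theta)^{1/2}+\cG(\theta)+h^{k+1}\big).
\]
The same argument applies in the constant environment, with $(X^0,Y^0)$ in place of $(\bar X,Y)$.

Suppose now that along a sequence $\delta\to0$ some rules lose $o(\delta^k)$ in both environments. A rule produces the same wealth at $t_1$ in both, so $\bar X_{t_1}-X^0_{t_1}=o_P(h^k)$. The events $\{\zeta=0\}$ and $\{\zeta=1\}$ have fixed positive probabilities. On the first, \eqref{eq_half} forces $c_\delta\to0$. On the second, it then forces $\Psi(\eta^0_{t_1})=0$, contrary to the choice of $\mathcal J$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm_rate} and~\ref{thm_const}}

We start with Theorem~\ref{thm_const}. The upper bounds are Proposition~\ref{prop_rules}(iii) and (iv). For the lower bounds, take the model \eqref{eq_Z} with $\sigma$ the identity and
\[
Z_0=0,\qquad g=1,\qquad\rho=\tfrac12,\qquad\lambda(z)=\lambda_0\sqrt{1+\tfrac12\sin z},\qquad c(z)=c_0+c_1\sin z .
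\]
Then $a=\frac12\delta\ell_0\big(c(Z)\cos Z-\frac12\sin Z\big)$. With $\mathbf e_1$ the first coordinate vector,
\[
a_0=\tfrac12\delta\ell_0c_0,\qquad\nabla_Wa_0=\tfrac14\delta^{3/2}\ell_0\big(c_1-\tfrac12\big)\mathbf e_1 .
\]
We can therefore choose two pairs $(c_0,c_1)$, independent of $\delta$, with $a^\pm_0=\pm\kappa\delta$ in case (i) and $\nabla_Wa^\pm_0=\pm\kappa\delta^{3/2}\mathbf e_1$ in case (ii). For large $K$ the two models lie in $\cE_k$, and they are twins by \eqref{eq_girsanov}. Proposition~\ref{prop_twins} gives the lower bounds, for all adapted strategies and hence also for those that use $Z$.

If $R(x)=bx$, then $R(t,x;\lambda)=bx$ and $\Gamma=0$. Otherwise $R(x)$ is not affine, since $R(0+)=0$. By continuity, $R_{xx}(t,x;\lambda_0)\ne0$ on a nonempty open set of $(t,x)$. As $\lambda_0\ne0$, the variable $X^0_t$ has full support in $(0,\infty)$ for $t>0$, and so $\Gamma>0$. This proves Theorem~\ref{thm_const}.

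In Theorem~\ref{thm_rate}(i) and (ii), the upper bounds are given by Proposition~\ref{prop_rules}. The twins above, with $\kappa=1$, have every depth. They give the lower bound of order $\delta^2$ in (i) and of order $\delta^3$ in (ii), for every $k$. The remaining lower bounds, for $k=1$ in (i) and for $k=1,2$ in (ii), are Proposition~\ref{prop_switch}. For logarithmic utility, $\cL f=0$ and $f=f_0$. Then $\cN[f]=0$, $\bar X$ is the wealth of $\theta^{(0)}$, and $\cG(\theta^{(0)})=0$. This proves (iii).\qed

\section{Sampled Covariations and an Example}\label{sec_example}

\subsection{Estimating the Covariation from Finitely Many Increments}

The rule $\theta^{(1)}$ does not need the exact value of $\beta$. Let $N\geq2$ and $t_i=iT/N$. For $t\in[t_i,t_{i+1})$ with $i\ge1$, let $\widehat\beta_t$ be the projection onto the unit ball of
\[
\frac1{t_i}\sum_{j=1}^i(\ell_{t_j}-\ell_{t_{j-1}})(W_{t_j}-W_{t_{j-1}}),
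\]
and let $\widehat\beta_t=0$ for $t<T/N$. The current values of $\lambda$ and $\sigma$ are still assumed to be observed.

\begin{cor}\label{cor_sample}
Under Assumption~\ref{assump_U}, the rule \eqref{eq_theta1} with $\widehat\beta$ in place of $\beta$ loses at most $C\big(\delta^2+\delta N^{-1}\log N\big)$ in $\cE_2$, with $C$ independent of $N$.
\end{cor}

\begin{proof}
By It\^o's formula, the $j$-th summand equals
\[
\int_{t_{j-1}}^{t_j}\beta_u\ud u+\int_{t_{j-1}}^{t_j}(\ell_u-\ell_{t_{j-1}})\ud W_u+\int_{t_{j-1}}^{t_j}(W_u-W_{t_{j-1}})\ud\ell_u .
\]
Summed over $j\le i$, the martingale parts have $L^4$ norm at most $Ch\sqrt i/N$, and the drift of $\ell$ contributes at most $C\delta t_i$. Also $\beta_u-\beta_t=\cO_L(\delta)$. For small $\delta$ we have $|\beta|\le1$, so the projection does not increase the error. Hence $\|\widehat\beta_t-\beta_t\|_{L^4}\le C(h/\sqrt{i+1}+\delta)$ on $[t_i,t_{i+1})$, for all $i\ge0$. Apply Proposition~\ref{prop_loss}(ii) with $n=1$ and $|e|\le C(|\widehat\beta-\beta|+\delta)$.
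\end{proof}

Thus the loss is $o(\delta)$ as soon as $N\to\infty$, and it is $\cO(\delta^2)$ for $N\ge\delta^{-1}\log(1/\delta)$.

\subsection{A Mean-Reverting Model with Power Utility}

For $R(x)=bx$, the rule \eqref{eq_theta1} reduces to
\[
\theta^{(1)}_t=bX_t\Big(\lambda_t+\tfrac12(b-1)(T-t)\,\beta_t\Big).
\]
Consider the one-stock model of \cite{CV05} used in \cite[Section 5]{FH17}, in which $\lambda(z)=\mu\sqrt z$, $c(z)=\bar z-z$ and $g(z)=g_0\sqrt z$. We modify the coefficients away from the starting point $Z_0>0$, so that they are bounded with all their derivatives. Then $\beta_0=h\rho\mu^2g_0\sqrt{Z_0}$ and $\nabla_Wa_0=-\delta\beta_0$. For $b\ne1$, Proposition~\ref{prop_rules} gives
\[
\frac{\Loss(\theta^{(0)})}{x_0M_x}=\frac{b(1-b)^2T^3}{24}\,\beta_0^2+\cO(\delta^{3/2}),\qquad
\frac{\Loss(\theta^{(2)})}{x_0M_x}=\frac{b(1-b)^2T^5}{160}\,\delta^2\beta_0^2+\cO(\delta^{7/2}),
\]
where $M_x=M_x(0,x_0;\lambda_0)$. If $\rho\mu g_0\neq0$, it follows that
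\[
\frac{\Loss(\theta^{(2)})}{\Loss(\theta^{(0)})}=\frac3{20}\,(\delta T)^2\,\big(1+\cO(\sqrt\delta)\big).
\]
An investor who knows neither the speed nor the level of mean reversion forgoes only this fraction of the gain from intertemporal hedging. To leading order, the fraction does not depend on her risk aversion.

\section{Conclusion}\label{sec_conclusion}

For bounded slow Sharpe ratios with $\lambda_0\ne0$ and non-logarithmic utilities satisfying Assumption~\ref{assump_U}, we have found the worst-case cost of having no model. If only the Sharpe ratio is known to be slow, the strategy $\pi^{(0)}$ of \cite{FSZ17,FH17} has the best possible order of loss. If its covariations are slow as well, the observed paths contain enough information to reach the order $\delta^2$. With one more level of slowness, power utility reaches $\delta^3$. No further smoothness improves these orders, because the drift of the Sharpe ratio cannot be detected over the investment period.

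As in \cite{FH17}, the current Sharpe ratio is observed and the horizon is fixed. Our proofs also use boundedness of the coefficients. Unbounded factors, and a Sharpe ratio that must itself be estimated from prices, are not covered.

\appendix

\section{Proof of Proposition~\ref{prop_expansion}}\label{app_expansion}

By \eqref{eq_fbounds}, the function $f((T-t)|\lambda|^2,\eta)$ belongs to $\cC$ and $Df\ge C^{-1}f_0$. The class $\cC$ is stable under differentiation, under multiplication by polynomials in $(t,\lambda)$, and under $(\varphi_1,\dots,\varphi_i)\mapsto\varphi_1\cdots\varphi_i/(Df)^{i-1}$. It is also stable under
\[
\mathcal K\varphi(t,\lambda,\cdot)=\int_t^Te^{(u-t)|\lambda|^2\cL}\varphi(u,\lambda,\cdot)\ud u .
\]
Indeed, $e^{\tau\cL}$ commutes with $D$, preserves the bound $\cO(f_0)$ for bounded $\tau$, and has $\tau$-derivative $\cL e^{\tau\cL}$. The function $\mathcal K\varphi$ vanishes at $T$ and solves $(\partial_t+|\lambda|^2\cL)\mathcal K\varphi=-\varphi$. We let $\mathcal K$ and the partial derivative $\partial_t$ act on a term $P\varphi$ through $\varphi$ only.

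If $\Phi$ has weight $j$, It\^o's formula expresses $\partial_i\Phi$, for $i\ge1$, as a term of weight $j+1$. It expresses $\partial_0\Phi-\partial_t\Phi$ as a term of weight $j+2$. These expressions are the same in every environment. If $j\le n$, all their factors are defined in $\cE_{n+1}$ and satisfy the bounds of Definition~\ref{def_depth}.

Insert $F=f+F_1+\dots+F_n$ into \eqref{eq_N}. With $z=(DF-Df)/Df$, write
\[
\frac1{DF}=\frac1{Df}\sum_{i=0}^n(-z)^i+\frac{(-z)^{n+1}}{DF}.
\]
Since $z$ and $Dz$ are $\cO(h)$, the last summand contributes $\cO(h^{n+1})f_0$ to $\cN[F]$. What remains is a finite sum of terms, and those of weight above $n$ are also $\cO(h^{n+1})f_0$. For $j\le n$, the terms of weight $j$ add up to
\[
(\partial_t+\ell\,\cL)F_j+\Sigma_j ,
\]
where $\Sigma_0=0$ and $\Sigma_j$ is a term of weight $j$ determined by $F_0,\dots,F_{j-1}$. For $j=0$ this sum vanishes. For $j\ge1$ we make it vanish by setting $F_j=\mathcal K\Sigma_j$. This proves the estimate. If $R(x)=bx$, every operation above preserves multiples of $e^{b\eta}$, so $F_j/f$ does not depend on $\eta$.

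For the explicit formulas, we use
\[
\partial_iF_0=s\,\partial_i\ell\,\cL f,\qquad
\partial_0F_0=-\ell\,\cL f+s\,a\,\cL f+\tfrac12s^2q\,\cL^2f,\qquad
|\nabla_\perp\ell|^2=q-|\beta|^2 .
\]
They give $\Sigma_1=s\,p\,(D-1)\cL f$. Since $\mathcal K(s^iD^jf)=s^{i+1}D^jf/(i+1)$, we obtain $F_1$. Next,
\[
\lambda\cdot\nabla_WF_1=\tfrac12s^2r\,(D-1)\cL f+\tfrac12s^3p^2(D-1)\cL^2f,
\]
and therefore
\[
\Sigma_2=s\,a\,\cL f+\frac{s^2}2q\,\cL^2f+\frac{s^2}2r\,(D-1)^2\cL f+\frac{s^3}2p^2(D-1)^2\cL^2f
-\frac{s^2}2(q-|\beta|^2)(D-1)\frac{(\cL f)^2}{Df}.
\]
Applying $\mathcal K$ gives \eqref{eq_F12} and \eqref{eq_F2hat}.\qed

\section{Proof of Proposition~\ref{prop_loss}(iii)}\label{app_linear}

By \eqref{eq_wbound}, $w=\cO_L(\varepsilon)$. Put $b_t=R^0_t/X^0_t$. The derivative of $R/x$ with respect to $\log x$ is $R_x-R/x$. Taylor's formula, \eqref{eq_thetaclose}, \eqref{eq_closefrozen} and $\varepsilon\le h$ give
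\[
\vartheta-\bar\vartheta=(R_x-b_t)\lambda_0\,w+\varepsilon\chi/X^0+\cO_L(h\varepsilon),\qquad
\lambda-\tfrac12(\vartheta+\bar\vartheta)=(1-b_t)\lambda_0+\cO_L(h).
\]
The last term in \eqref{eq_w} is $\cO(h\varepsilon)$, because $h^n\le\varepsilon$. Let $w^0$ solve the linear equation with bounded coefficients
\[
\ud w^0=\big((R_x-b_t)\lambda_0\,w^0+\chi/X^0\big)\cdot\big(\mathrm{d}W+(1-b_t)\lambda_0\ud t\big),\qquad w^0_0=0 .
\]
Then $w-\varepsilon w^0$ solves the corresponding homogeneous equation, up to drift and diffusion errors of size $\cO_L(h\varepsilon)$. The argument used for \eqref{eq_wbound} yields $w-\varepsilon w^0=\cO_L(h\varepsilon)$.

By \eqref{eq_frozen} and It\^o's formula,
\[
\ud(X^0w^0)=\big(R_x\lambda_0\,X^0w^0+\chi\big)\cdot(\lambda_0\ud t+\ud W),\qquad
\ud\Big(\frac{X^0w^0}{R^0}\Big)=\frac{\chi}{R^0}\cdot\big(\mathrm{d}W+(1-R_x)\lambda_0\ud t\big).
\]
Hence $X^0_Tw^0_T=\Delta[\chi]$, which is the first assertion. From \eqref{eq_Gbounds}, \eqref{eq_closefrozen} and H\"older's inequality,
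\[
\cG(\theta)=\EE\,G(X_T,Y_T)=\varepsilon^2\,\EE\frac{Y^0_T\Delta[\chi]^2}{2R^0_T}+\cO(h\varepsilon^2).
\]
By part (i), the loss differs from this by $\cO(\delta^{n+1})=\cO(h^2\varepsilon^2)$.

It remains to check that the two expressions for $Q$ agree. By \eqref{eq_frozen}, $Y^0R^0$ is a positive martingale with bounded volatility $(R_x-1)\lambda_0$. Under the probability with density $Y^0_TR^0_T/(Y^0_0R^0_0)$, the process $W+\int(1-R_x)\lambda_0\ud t$ is a Brownian motion. It\^o's isometry under this probability gives
\[
\EE\Big[Y^0_TR^0_T\Big(\frac{\Delta[\chi]}{R^0_T}\Big)^2\Big]=\EE\int_0^TY^0_tR^0_t\,\Big|\frac{\chi_t}{R^0_t}\Big|^2\ud t ,
\]
which is the identity in \eqref{eq_DeltaQ}.\qed

\end{document}
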